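# The optimal extrapolation power for the proximal difference-of-convex algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extrapolated proximal difference-of-convex algorithm (EPDCA) for a level-bounded objective $f+g_n-g_s$, where the three functions are convex and $\nabla f$ is Lipschitz continuous. Accuracy is measured by the smallest criticality gap among the first $K$ iterates. This gap quantifies $\varepsilon$-criticality, and it equals the objective error when $g_s=0$. Suppose that $\nabla g_s$ is $\nu$-Hölder continuous and that the extrapolation parameters satisfy $1-\beta_k\asymp k^{-\omega}$. We determine the exact dimension-free worst-case order for every $\omega\in[0,1]$. It is better than $K^{-1/2}$ precisely when $0<\omega<2\omega_\nu$, where $\omega_\nu=\nu/(3+3\nu)$, and it is best at $\omega=\omega_\nu$. For a Lipschitz gradient, the best power is $1/6$ and the rate is $K^{-7/12}$. For a Lipschitz Hessian, the power $1/5$ gives $K^{-3/5}$. No deterministic rule that selects $\beta_k\in[0,1]$ from past iterates and objective values improves these optimal orders. Finally, averaging the subgradients gives a single-loop method with rate $K^{-2/3}$ at $\omega=1/3$, with no smoothness of $g_s$.

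**Keywords** Difference-of-convex optimization · Extrapolation parameters · Acceleration · Worst-case complexity

**Mathematics Subject Classification** 65K05 · 90C26 · 90C60

## 1 Introduction

Many models in sparse recovery and statistical learning are difference-of-convex (DC) programs of the form

$$\min\{\Psi(x):=f(x)+g_n(x)-g_s(x)\mid x\in\mathbb R^n\}. \tag{1.1}$$

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, $g_n:\mathbb R^n\to(-\infty,\infty]$ is proper, closed and convex, $g_s:\mathbb R^n\to\mathbb R$ is convex, and $\Psi$ is level-bounded.

The classical DC algorithm (DCA) [17] linearizes $g_s$ and solves the resulting convex problem. The proximal DCA (PDCA) [10] takes only one proximal gradient step on that problem. Wen, Chen and Pong [20] proposed to take this step from the extrapolated point $x^k+\beta_k(x^k-x^{k-1})$, and Liu, Pong and Takeda [15] extended the convergence theory to nonsmooth $g_s$. Building on the convex scheme of Lin, Li and Zhang [14], Gao and Wen [9] introduced the parameters

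$$\beta_k=\frac{t_{k-1}-1}{t_k},\qquad t_k=ak^\omega+b,\qquad \omega\in(0,1], \tag{1.2}$$

and called the resulting method EPDCA.

The purpose of extrapolation is acceleration, which these analyses do not establish. They assume $\sup_k\beta_k<1$, so (1.2) has to be truncated, and the exponents of their Kurdyka–Łojasiewicz rates do not involve $\omega$. The choice of $\omega$ is left to the user in [9, Remark 3.1]. This raises two questions. Does extrapolation improve the order of convergence on the nonconvex class (1.1)? If so, which parameters are best?

Global rates are better understood for other methods. Tight bounds for exact DCA appear in [1, 11], and its optimality gap decays like $1/K$ [1, 21]. For the gradient norm of a smooth nonconvex function, $K^{-1/2}$ is the optimal dimension-free order of first-order methods [7]. Momentum improves this order when the whole objective has a Lipschitz Hessian [6, 13]. The closest result in spirit is the restart-free method of Ushiyama and Sato [19], whose analysis uses damping of order $t^{-1/7}$. These acceleration results do not allow a nonsmooth term $g_n$. For convex problems, general parameters $\beta_k$ are analyzed in [3].

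We answer both questions for the *criticality gap*. Up to a factor of two, this is the least $\varepsilon$ for which

$$\partial_\varepsilon(f+g_n)(x)\cap\partial_\varepsilon g_s(x)\ne\emptyset,$$

the usual notion of $\varepsilon$-criticality in DC programming [12]. When $g_s=0$, the gap is $\Psi(x)-\min\Psi$, the quantity for which convex acceleration is normally stated.

Our contributions are as follows.

- Suppose that $1-\beta_k\asymp k^{-\omega}$ and that $\nabla g_s$ is $\nu$-Hölder continuous. The dimension-free worst-case order of the smallest gap among $K$ iterates is exactly $K^{-r(\omega,\nu)}$, where
$$r(\omega,\nu)=\frac12+\frac12\max\{0,\ \omega_\nu-|\omega-\omega_\nu|\},\qquad \omega_\nu=\frac{\nu}{3(1+\nu)}. \tag{1.3}$$
Thus small positive powers accelerate. Truncated parameters and the parameters of FISTA [5] have the same worst-case order as PDCA.

- We find the best order attainable by any deterministic choice of $\beta_k\in[0,1]$ based on past iterates and objective values. This includes the usual adaptive restarts [16]. In each case below, the untruncated family (1.2) attains it.

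| Assumption on $g_s$ | Optimal power | Optimal order |
|---|---|---|
| Lipschitz continuous | any | $K^{-1/2}$ |
| $\nu$-Hölder gradient | $\omega_\nu$ | $K^{-(1+\omega_\nu)/2}$ |
| Lipschitz gradient | $1/6$ | $K^{-7/12}$ |
| Lipschitz Hessian | $1/5$ | $K^{-3/5}$ |

- If the current subgradient is replaced by a running average, then $\omega=1/3$ gives the order $K^{-2/3}$ for every problem (1.1). This order can also be obtained from known results by running about $K^{1/3}$ accelerated steps on each DCA subproblem. Our variant needs no inner loop.

Section 2 introduces the gap, and Sect. 3 states the algorithms. The upper bounds are proved in Sect. 4 and the matching lower bounds for EPDCA in Sect. 5. Section 6 contains concluding remarks.

## 2 Preliminaries

Put $G=f+g_n$ and $\Psi^*=\min\Psi$. For a starting point $x^0\in\operatorname{dom}g_n$, let

$$X_0=\{x:\Psi(x)\le\Psi(x^0)\},\qquad D=\operatorname{diam}X_0,\qquad \Delta=\Psi(x^0)-\Psi^*.$$

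We write $G^*$ and $g_s^*$ for the convex conjugates.

**Definition 2.1** The *criticality gap* at $x\in\operatorname{dom}g_n$ is

$$\operatorname{gap}(x)=\min_{\xi}\Big\{\big[G(x)+G^*(\xi)-\langle x,\xi\rangle\big]+\big[g_s(x)+g_s^*(\xi)-\langle x,\xi\rangle\big]\Big\}.$$

Both brackets are nonnegative, and the minimum is attained because $g_s^*$ is supercoercive. Hence $\operatorname{gap}(x)=0$ exactly when $x$ is stationary, that is, when $0\in\nabla f(x)+\partial g_n(x)-\partial g_s(x)$.

Young's inequality for $G$ at $x+u$ and for $g_s$ at $x-u$ gives

$$\Psi(x+u)\ge\Psi(x)-\operatorname{gap}(x)-\big[g_s(x+u)+g_s(x-u)-2g_s(x)\big] \tag{2.1}$$

for every $u$. So the gap bounds the suboptimality of $x$, up to the second difference of $g_s$.

**Lemma 2.1** *Let $x\in X_0$, let $m\le g_s$ be affine, and let $\eta\ge0$. If $G-m\ge\Psi(x)-\eta$ on $X_0$, then*

$$\operatorname{gap}(x)\le\eta+2(g_s-m)(x).$$

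*Proof* Outside $X_0$ we have $G-m\ge\Psi>\Psi(x)$, so the hypothesis holds on all of $\mathbb R^n$. Take $\xi=\nabla m$ in Definition 2.1. The first bracket is $(G-m)(x)-\inf(G-m)$, which is at most $(g_s-m)(x)+\eta$. The second is $(g_s-m)(x)-\inf(g_s-m)$, which is at most $(g_s-m)(x)$. □

We use two smoothness conditions. In the first, $\nu\in[0,1]$ and $0^0=1$.

- **(H$_\nu$)** $\|\xi-\xi'\|\le M\|x-x'\|^\nu$ whenever $\xi\in\partial g_s(x)$ and $\xi'\in\partial g_s(x')$.
- **(H′)** $g_s$ is twice differentiable and $\nabla^2g_s$ is $M$-Lipschitz continuous.

Condition (H$_0$) holds for some $M$ exactly when $g_s$ is Lipschitz continuous.

Suppose that (H$_\nu$) holds with $\nu>0$, and put $q=1+1/\nu$. Every affine minorant $m$ of $g_s$ satisfies

$$0\le(g_s-m)(x+u)\le(g_s-m)(x)+\langle\nabla g_s(x)-\nabla m,u\rangle+\tfrac{M}{1+\nu}\|u\|^{1+\nu}.$$

Minimizing over $u$ gives the standard inequality

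$$\|\nabla g_s(x)-\nabla m\|^q\le qM^{1/\nu}(g_s-m)(x). \tag{2.2}$$

## 3 Extrapolated proximal difference-of-convex algorithm

We state EPDCA together with its averaged variant.

> **Input:** $x^0\in\operatorname{dom}g_n$ and $\{\beta_k\}\subseteq[0,1]$. Put $x^{-1}=x^0$.
>
> **for** $k=0,1,2,\dots$
>
> Choose $\xi^{k+1}\in\partial g_s(x^k)$. With the convention $\bar\xi^0=\xi^1$, set
> $$\bar\xi^{k+1}=(1-\alpha_k)\bar\xi^k+\alpha_k\xi^{k+1},\qquad y^k=x^k+\beta_k(x^k-x^{k-1}),$$
> $$x^{k+1}=\arg\min_x\Big\{g_n(x)+\langle\nabla f(y^k)-\bar\xi^{k+1},x\rangle+\frac L2\|x-y^k\|^2\Big\}. \tag{3.1}$$
>
> **end for**

*EPDCA* is the case $\alpha_k=1$, which is the iteration of [9, 20]. *Averaged EPDCA* is the case $\alpha_k=1-\beta_k$. Averaging of this kind has been used to control noise in stochastic DC methods [8].

**Definition 3.1** A sequence $\{\beta_k\}\subseteq[0,1]$ has *order* $\omega\in[0,1]$ if there are $\kappa_1,\kappa_2>0$ and an integer $k_0\ge1$ such that

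$$\kappa_1k^{-\omega}\le1-\beta_k\le\kappa_2k^{-\omega}\qquad\text{for all }k\ge k_0.$$

**Remark 3.1**

(i) For $a>0$ and $b\ge1$, the sequence (1.2) has order $\omega$. Indeed, $1-\beta_k=(1+t_k-t_{k-1})/t_k$ and $0\le t_k-t_{k-1}\le a$.

(ii) The FISTA parameters have order $1$.

(iii) Every sequence with $\sup_k\beta_k<1$ has order $0$. This covers PDCA and the truncated parameters of [9].

## 4 Convergence analysis

Write $d^k=x^k-x^{k-1}$ and

$$\mathcal G_K=\min_{1\le k\le K}\operatorname{gap}(x^k).$$

Define affine minorants of $g_s$ by

$$\hat m_k=g_s(x^k)+\langle\xi^{k+1},\cdot-x^k\rangle,\qquad m_{-1}=\hat m_0,\qquad m_k=(1-\alpha_k)m_{k-1}+\alpha_k\hat m_k.$$

Then $\nabla m_k=\bar\xi^{k+1}$. Put $\phi_k=(g_s-m_{k-1})(x^k)\ge0$ and

$$H_k=(G-m_{k-1})(x^k)+\frac L2\|d^k\|^2=\Psi(x^k)+\phi_k+\frac L2\|d^k\|^2.$$

For EPDCA, this is the auxiliary sequence of [9, 15]. Our argument depends on keeping the linearization error $\phi_k$ in its descent inequality.

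**Lemma 4.1** *There are $\rho^k\in\partial(G-m_k)(x^{k+1})$ such that, for all $z$,*

$$(G-m_k)(z)\ge(G-m_k)(x^{k+1})+\frac L2\|z-x^{k+1}\|^2-\frac L2\|z-y^k\|^2+\frac{\|\rho^k\|^2}{2L}. \tag{4.1}$$

*Moreover,*

$$\pi_k:=H_k-H_{k+1}\ge\alpha_k\phi_k+\frac L2(1-\beta_k^2)\|d^k\|^2+\frac{\|\rho^k\|^2}{2L}. \tag{4.2}$$

*In particular, all iterates lie in $X_0$, and $\sum_k\pi_k\le\Delta$.*

*Proof* The function $\tilde f=\frac L2\|\cdot\|^2-f$ is convex with $L$-Lipschitz gradient. Its Bregman distance

$$V(z)=\tilde f(z)-\tilde f(y^k)-\langle\nabla\tilde f(y^k),z-y^k\rangle$$

therefore satisfies

$$\frac1{2L}\|\nabla\tilde f(z)-\nabla\tilde f(y^k)\|^2\le V(z)\le\frac L2\|z-y^k\|^2.$$

Up to a constant, the objective in (3.1) is $G-m_k+V$. Its optimality condition shows that $\rho^k=\nabla\tilde f(y^k)-\nabla\tilde f(x^{k+1})$ belongs to $\partial(G-m_k)(x^{k+1})$. Its $L$-strong convexity and the two bounds on $V$ give (4.1).

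Now take $z=x^k$ and use $m_k(x^k)-m_{k-1}(x^k)=\alpha_k\phi_k$ to obtain (4.2). The last claims follow from $\Psi(x^k)\le H_k\le H_0=\Psi(x^0)$. □

As a first consequence, no choice of parameters makes the order worse than $K^{-1/2}$.

**Proposition 4.1** *For any $\{\beta_k\}\subseteq[0,1]$, EPDCA satisfies*

$$\mathcal G_K\le D\sqrt{\frac{2L\Delta}{K}}+\frac{2\Delta}K.$$

*Proof* The subgradient inequality gives $G-m_k\ge\Psi(x^{k+1})-D\|\rho^k\|$ on $X_0$. By Lemma 2.1,

$$\operatorname{gap}(x^{k+1})\le D\|\rho^k\|+2\phi_{k+1}.$$

Average over $0\le k<K$, and use (4.2) and the Cauchy–Schwarz inequality. □

To improve this order, we average the minorants $m_k$ over a window of $T$ steps. The inertial terms then telescope, at the cost of using linearizations taken at older points.

**Lemma 4.2** *Let $T$ be an integer with $1\le T\le K/4$, and suppose that $0<\gamma\le1-\beta_k\le\gamma'$ for $K/4\le k\le K$. Let*

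$$P\ge\frac{8\,(H_{\lfloor K/4\rfloor}-\Psi^*)}{K},\qquad v=\sqrt{\frac{2P}{L\gamma}}.$$

*Then some index $t\in(K/2,K]$ satisfies $H_t-\Psi(x^t)\le P/\gamma$ and*

$$\operatorname{gap}(x^t)\le LDv\Big(\frac2T+\gamma'\Big)+\frac32Lv^2+2\Theta, \tag{4.3}$$

*where $\Theta=\max_{t-T\le k<t}(g_s-m_k)(x^t)$. Furthermore:*

(a) *For EPDCA under (H$_\nu$), $\ \Theta\le2M^{1/(1+\nu)}P^{\nu/(1+\nu)}T^2v$.*

(b) *For EPDCA under (H′), $\ \Theta\le T^2P+MT^3v^3$.*

(c) *For averaged EPDCA with $T\gamma'\le1/2$, $\ \Theta\le2P/\gamma$.*

*Proof* There are at least $K/2$ integers $t\in(K/2,K]$. Summed over these, the left side of the next inequality is at most $4(H_{\lfloor K/4\rfloor}-\Psi^*)$. Hence one of them satisfies, with $s=t-T$,

$$\pi_t+\pi_s+\frac1T\sum_{k=s}^t\pi_k\le P. \tag{4.4}$$

On the window we have $\alpha_k\ge\gamma$ and $1-\beta_k^2\ge\gamma$. So (4.2) gives $H_t-\Psi(x^t)\le P/\gamma$ and

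$$\|d^t\|\le v,\qquad \|d^s\|\le v,\qquad \sum_{k=s}^t\|d^k\|^2\le Tv^2. \tag{4.5}$$

In particular, any $T$ of the numbers $\|d^s\|,\dots,\|d^t\|$ have sum at most $Tv$.

Fix $z\in X_0$ and put $N_k=\frac L2(\|x^k-z\|^2-\|x^{k-1}-z\|^2)$. Then $|N_k|\le LD\|d^k\|$. As in the analysis of inertial proximal methods [2],

$$\frac L2\|z-x^{k+1}\|^2-\frac L2\|z-y^k\|^2=N_{k+1}-\beta_kN_k-\frac L2\beta_k(1+\beta_k)\|d^k\|^2.$$

For $s\le k<t$, monotonicity of $H_k$ also gives

$$(G-m_k)(x^{k+1})=H_{k+1}-\frac L2\|d^{k+1}\|^2\ge\Psi(x^t)-\frac L2\|d^{k+1}\|^2.$$

Insert these relations into (4.1) and average. With $m=T^{-1}\sum_{k=s}^{t-1}m_k$, we obtain

$$\begin{aligned}(G-m)(z)&\ge\Psi(x^t)+\frac1T\Big(N_t-N_s+\sum_{k=s}^{t-1}(1-\beta_k)N_k\Big)-\frac32Lv^2\\&\ge\Psi(x^t)-LDv\Big(\frac2T+\gamma'\Big)-\frac32Lv^2.\end{aligned}$$

Lemma 2.1 now yields (4.3). To bound $\Theta$, fix $k$ with $s\le k<t$.

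(a) By convexity and (4.5),

$$(g_s-m_k)(x^t)\le\langle\xi^{t+1}-\xi^{k+1},x^t-x^k\rangle\le Tv\sum_{j=s+1}^t\|\xi^{j+1}-\xi^j\|.$$

If $\nu=0$, the sum is at most $TM$. If $\nu>0$, then (2.2) and (4.2) give $\|\xi^{j+1}-\xi^j\|^q\le qM^{1/\nu}\pi_j$. By Hölder's inequality and (4.4), the sum is at most $T(qM^{1/\nu}P)^{1/q}$. The claim follows since $q^{1/q}\le2$.

(b) Put $Q=\nabla^2g_s(x^t)$ and $\|u\|_Q^2=\langle Qu,u\rangle$. On the convex hull of $x^s,\dots,x^t$, the Hessian differs from $Q$ by at most $\mu=MTv$ in norm. Taylor's formula gives

$$\|d^j\|_Q^2\le2\phi_j+\mu\|d^j\|^2\qquad(s<j\le t).$$

A second application of Taylor's formula, together with $\phi_j\le\pi_j$, (4.4) and (4.5), gives

$$(g_s-m_k)(x^t)\le\frac T2\sum_{j=s+1}^t\|d^j\|_Q^2+\frac\mu2T^2v^2\le T^2P+\mu T^2v^2.$$

(c) Here $g_s-m_j\ge\beta_j(g_s-m_{j-1})$ pointwise. Therefore

$$\phi_t\ge\Big(\prod_{j=k+1}^{t-1}\beta_j\Big)(g_s-m_k)(x^t)\ge(1-T\gamma')(g_s-m_k)(x^t).$$

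Since $\phi_t\le P/\gamma$, the claim follows. □

In the next two theorems, the constants in $O(\cdot)$ depend only on upper bounds for $L,D,\Delta$, on the constants in Definition 3.1, and on $M,\nu$ where these apply. They do not depend on $n$.

**Theorem 4.1** (Rates of EPDCA) *Let $\{\beta_k\}$ have order $\omega$.*

(i) *Under (H$_\nu$), EPDCA satisfies $\mathcal G_K=O(K^{-r(\omega,\nu)})$, with $r$ given by (1.3).*

(ii) *Under (H′) and with $\omega=1/5$, EPDCA satisfies $\mathcal G_K=O(K^{-3/5})$.*

*Proof* For large $K$, Lemma 4.2 applies with

$$P=8\Delta/K,\qquad \gamma=\kappa_1K^{-\omega},\qquad \gamma'=4\kappa_2K^{-\omega},\qquad v=O(K^{-(1-\omega)/2}). \tag{4.6}$$

(i) If $\omega\ge2\omega_\nu$, then $r=1/2$ and Proposition 4.1 applies. Otherwise $\omega<1/3$, and we take $T=\lceil K^{\omega_\nu}\rceil$. Since $P^{\nu/(1+\nu)}=O(K^{-3\omega_\nu})$, Lemma 4.2(a) gives

$$\mathcal G_K=O\Big(K^{-(1-\omega)/2}\big(K^{-\omega_\nu}+K^{-\omega}\big)+K^{-(1-\omega)}\Big).$$

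The first term has order $K^{-r}$. The second is smaller, because $1-\omega>2/3>r$.

(ii) Take $T=\lceil K^{1/5}\rceil$. Now $v=O(K^{-2/5})$, so each of $v/T$, $v\gamma'$, $v^2$, $T^2P$ and $T^3v^3$ is $O(K^{-3/5})$. Apply Lemma 4.2(b). □

**Theorem 4.2** (Rate of averaged EPDCA) *Let $\{\beta_k\}$ have order $\omega\in(0,1)$. For every problem (1.1), averaged EPDCA satisfies*

$$\mathcal G_K=O\big(K^{-(1+\omega)/2}+K^{-(1-\omega)}\big).$$

*In particular, $\mathcal G_K=O(K^{-2/3})$ when $\omega=1/3$.*

*Proof* Use (4.6) and Lemma 4.2(c) with $T=\lfloor1/(2\gamma')\rfloor$. This integer has order $K^\omega$ and lies in $[1,K/4]$ for large $K$. □

**Remark 4.1** The step parameter $L>0$ is held fixed in these estimates. The window length $T$ belongs to the proof only: the algorithms do not use $K$, $M$, $D$ or $\Delta$.

**Remark 4.2** For the logarithmic penalty tested in [9], $g_s$ satisfies (H$_1$) and (H′). For the $\ell_{1-2}$ penalty, $g_s=\lambda\|\cdot\|$, and the linearization $m$ at any nonzero point satisfies

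$$(g_s-m)(x)=\frac{\|x\|}{2\lambda}\|\nabla g_s(x)-\nabla m\|^2\qquad(x\ne0).$$

The proof uses (H$_1$) only through (2.2) at the iterates. Hence Theorem 4.1(i) holds for this penalty with $\nu=1$ and $M=\lambda/\operatorname{dist}(0,X_0)$, provided that $\Psi(x^0)<\Psi(0)$.

Under an error bound, the same estimates give rates for the objective values. The hypothesis below holds with $C_0=1$ when $g_s=0$, but it does not require convexity of $\Psi$. We do not claim that these rates are sharp.

**Corollary 4.1** *Suppose that $\Psi-\Psi^*\le C_0\operatorname{gap}$ on $X_0$, and let $\{\beta_k\}$ have order $\omega\in(0,1)$. Then $\Psi(x^K)-\Psi^*=O(K^{-\sigma})$, where*

- *$\sigma=1+\omega$ for averaged EPDCA;*
- *$\sigma=\min\{1+\omega,\,2-3\omega/2\}$ for EPDCA under (H$_1$), so that $\sigma=7/5$ at $\omega=2/5$.*

*Proof* Put $E_K=H_K-\Psi^*$ and $E'=E_{\lfloor K/4\rfloor}$. We may assume $E'>0$. Apply Lemma 4.2 with $P=8E'/K$ and with $\gamma,\gamma'$ from (4.6). Take $T=\lfloor1/(2\gamma')\rfloor$ for averaged EPDCA and $T=\lceil\min\{P^{-1/6},K^\omega\}\rceil$ for EPDCA. For large $K$,

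$$E_K\le C_0\operatorname{gap}(x^t)+\frac P\gamma\le C\Big((E')^{1/2}K^{-(1+\omega)/2}+E'K^{\omega-1}+(E')^{2/3}K^{\omega/2-2/3}\Big),$$

where the last term occurs only for EPDCA. Young's inequality gives $E_K\le E'/50+C'K^{-\sigma}$ for large $K$. Since $\sigma\le2$ and eventually $K\le5\lfloor K/4\rfloor$,

$$K^\sigma E_K\le\tfrac12\lfloor K/4\rfloor^\sigma E_{\lfloor K/4\rfloor}+C'.$$

Thus $K^\sigma E_K$ is bounded. □

## 5 Worst-case examples

We now show that Theorem 4.1 is sharp. An *extrapolation rule* selects $\beta_k\in[0,1]$ as a deterministic function of $K$, the iterates $x^0,\dots,x^k$ and the values $\Psi(x^1),\dots,\Psi(x^k)$.

**Theorem 5.1** (Lower bounds) *Fix $\nu\in[0,1]$. In each case below there is $c_*>0$ such that, for every sufficiently large $K$, EPDCA obeys the stated bound on some problem (1.1) in dimension $3K+3$. The problem has $L=1$, and its constants $M,D,\Delta$ are bounded in terms of $\nu$ alone.*

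(i) *For any sequence of order $\omega$: $\mathcal G_K\ge c_*K^{-r(\omega,\nu)}$, with $g_s$ satisfying (H$_\nu$).*

(ii) *For any extrapolation rule: $\mathcal G_K\ge c_*K^{-(1+\omega_\nu)/2}$, with $g_s$ satisfying (H$_\nu$).*

(iii) *For any extrapolation rule: $\mathcal G_K\ge c_*K^{-3/5}$, with $g_s$ a convex quadratic whose Hessian is bounded by an absolute constant.*

We prescribe the iterates first and then interpolate the functions, as in performance estimation [18]. There are three blocks of variables. The first records elapsed time and accounts for the decrease of $\Psi$. The other two move along the same bounded curve. The function $g_s$ does not depend on the third block, and in that block $\Psi$ can always be lowered by $\varepsilon/2$. The second block keeps the affine pieces of $g_n$ belonging to distant parts of the curve from obstructing this decrease.

Define $c:\mathbb R\to L^2(\mathbb R)$ by $c(\theta)=(2/\pi)^{1/4}e^{-(\cdot-\theta)^2}$. Then

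$$\langle c(\theta),c(\theta')\rangle=1-\psi(\theta-\theta'),\qquad \psi(\theta):=1-e^{-\theta^2/2}\ge\tfrac13\min\{\theta^2,1\}.$$

Each derivative of $c$ has constant norm. Moreover, $\|c'\|=1$, $\|c''\|^2=3$ and $\langle c',c''\rangle=0$.

Fix real numbers $T\ge1$ and $0<\varepsilon\le T^{-3}$, and put $R=\varepsilon T^2\le1$. Given $\beta_0,\dots,\beta_{K-1}$, set $\tau_0=\theta_0=0$ and

$$\tau_{k+1}=\min\{\beta_k\tau_k+1,T\},\qquad \theta_{k+1}=\theta_k+\frac{\tau_{k+1}}{T^2},\qquad a_k=\tau_{k+1}-\beta_k\tau_k\in[0,1]$$

for $0\le k<K$. With $\theta_{-1}=\theta_0$, $\theta_{K+1}=\theta_K$ and $c_k=c(\theta_k)$, define

$$F_k=R\big(c_{k+1}-c_k-\beta_k(c_k-c_{k-1})\big),\qquad h_j=c'(\theta_j)+c''(\theta_j),$$

$$\delta_{jk}=\min\{1,\operatorname{dist}(\theta_j,[\theta_k,\theta_{k+1}])\}.$$

We assume one of the conditions

$$\text{(I)}\quad\varepsilon^2K\max_k\tau_k\le1,\qquad\qquad\text{(II)}\quad\varepsilon^2\sum_{k<K}(1+Ta_k)\le1.$$

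For $0\le i\le K$, put $\lambda_i=1/K$ in case (I). In case (II), put

$$\lambda_i=\frac1K+\varepsilon^2\sum_{k<K}2^{-|i-k|}(1+Ta_k).$$

In both cases $\lambda_i\ge1/K$, $\sum_i\lambda_i\le5$, and consecutive weights differ by a factor of at most two. Finally, let

$$W_{jk}=\sum_{i=j}^k\lambda_i\ \ (j\le k),\qquad W_{k+1,k}=0,\qquad W_{jk}=\sum_{i=k}^{j-1}\lambda_i\ \ (j\ge k+2).$$

**Lemma 5.1** *There is an absolute constant $C_1\ge1$ such that, for $0\le j\le K$ and $0\le k<K$,*

$$\langle F_k,h_j\rangle\ge\varepsilon(1-C_1/T-C_1\delta_{jk}), \tag{5.1}$$

$$R\,|\langle F_k,c_j-c_{k+1}\rangle|\le C_1(\varepsilon\delta_{jk}^2+W_{jk}). \tag{5.2}$$

*Proof* All constants in this proof are absolute. The increments of $\theta_k$ are at most $1/T$, so Taylor's formula gives

$$F_k=\varepsilon\big(a_kc'(\theta_k)+b_kc''(\theta_k)+O(1/T)\big),\qquad b_k=\frac{\tau_{k+1}^2+\beta_k\tau_k^2}{2T^2}\in[0,1]. \tag{5.3}$$

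In particular, $\|F_k\|\le C\varepsilon$. Either $a_k=1$, or $\tau_{k+1}=T$ and then $b_k\ge1/2$. Hence

$$\langle F_k,h_k\rangle=\varepsilon\big(a_k+3b_k+O(1/T)\big)\ge\varepsilon(1-C/T).$$

Since $\|h_j-h_k\|\le C(\delta_{jk}+1/T)$, this proves (5.1).

Inequality (5.2) is trivial for $j=k+1$, so let $j\ne k+1$. In case (I), its left side is at most

$$C\varepsilon^2|j-k-1|\max_i\tau_i\le C|j-k-1|/K\le CW_{jk}.$$

In case (II), put $\chi(\theta)=\langle F_k,c(\theta)\rangle$ and $\bar a=a_k+1/T\le2$. We have $|\chi|,|\chi''|\le C\varepsilon$ everywhere. By (5.3), $|\chi'|\le C\varepsilon\bar a$ at $\theta_k$, and hence on $[\theta_k,\theta_{k+1}]$. Expand $\chi$ at the endpoint of this interval nearest to $\theta_j$, or use the bound on $|\chi|$ if $\delta_{jk}=1$. This gives

$$R|\chi(\theta_j)-\chi(\theta_{k+1})|\le C\varepsilon R\big(\bar a/T+\bar a\delta_{jk}+\delta_{jk}^2\big)\le C\big(\varepsilon^2T\bar a+\varepsilon R^2\bar a^2+\varepsilon\delta_{jk}^2\big).$$

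Since $R^2\le\varepsilon T$, the first two terms are at most $C\varepsilon^2(1+Ta_k)\le C\lambda_k\le CW_{jk}$. □

We next construct the first block. Set

$$A=6(2C_1+C_1^2),\qquad \Lambda=A+2C_1,\qquad p_i=\Lambda\lambda_i.$$

In $\mathbb R^{K+1}$, with standard basis $e_0,\dots,e_K$, let

$$u_k=2\sum_{i<k}\sqrt{p_i}\,e_i+\sqrt{p_k}\,e_k,\qquad u_{-1}=u_0.$$

Then $\|u_k\|^2\le20\Lambda$. Define numbers $\Psi_0=0$ and $\Psi_{k+1}=\Psi_k-7(p_k+p_{k+1})$.

**Lemma 5.2** *For $0\le j\le K$ and $0\le k<K$, the quantity*

$$\begin{aligned}U_{jk}={}&\Psi_j-\Psi_{k+1}+5\|u_j-u_k\|^2-5\|u_{k+1}-u_k\|^2\\&+\langle u_{k+1}-u_k-\beta_k(u_k-u_{k-1}),\,u_j-u_{k+1}\rangle\end{aligned}$$

*satisfies $U_{jk}\ge\Lambda W_{jk}$.*

*Proof* Clearly $U_{k+1,k}=0$. For $j\ne k$,

$$\|u_j-u_k\|^2=p_j+p_k+4\sum_{\min\{j,k\}<i<\max\{j,k\}}p_i.$$

The vectors $u_k$ increase coordinatewise, so the term containing $\beta_k$ is nonnegative when $j\le k$. For $j=k$ this gives $U_{kk}\ge p_k+p_{k+1}$. For $j<k$, the inner product is at least $-2(p_k+p_{k+1})$, so

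$$U_{jk}\ge7\sum_{i=j}^{k-1}(p_i+p_{i+1})+5p_k.$$

For $j\ge k+2$, the inner product equals $p_{k+1}$. With $\Sigma=\sum_{i=k+1}^{j-1}p_i$, we get

$$U_{jk}=6\Sigma-2p_j+3p_{k+1}\ge2\Sigma+p_k,$$

because $p_j\le2p_{j-1}$ and $p_k\le2p_{k+1}$. □

The vectors $c_0,\dots,c_K$ are linearly independent. Identify their span with $\mathbb R^{K+1}$ through the Gram–Schmidt basis, and replace each $h_j$ by its projection onto this span. This preserves (5.1), and $\|h_j\|\le2$. Put

$$x^k=(u_k,Rc_k,Rc_k)\in\mathbb R^{3K+3},\qquad T_0=4C_1.$$

**Proposition 5.1** *In the setting above, suppose that $T\ge T_0$ and that one of the following holds:*

(a) *$T\ge K^{\omega_\nu}$ and $\varepsilon\ge K^{-2/3}$;*

(b) *$T\ge K^{1/5}$ and $\varepsilon=T^{-3}$.*

*Then EPDCA with $L=1$ generates $x^0,\dots,x^K$ on a problem (1.1) for which*

$$\Psi(x^j)=\Psi_j,\qquad \operatorname{gap}(x^j)\ge\varepsilon/2\qquad(1\le j\le K).$$

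*In case (a), $g_s$ satisfies (H$_\nu$). In case (b), it is a quadratic with Hessian bounded by an absolute constant. The constants $M,D,\Delta$ are bounded in terms of $\nu$ alone.*

*Proof* We take $f=0$ and write points as $(u,w,z)$.

*Step 1: data for $g_s$.* At $x^k$, prescribe the value $5\|u_k\|^2$ and the gradient $s_k=(10u_k,\zeta_k,0)$, where

$$\zeta_k=\frac A{2T^2}(c_k+c_{k+1})\ \text{ in case (a)},\qquad \zeta_k=\frac A{T^2}c_k\ \text{ in case (b)}.$$

The linearization at $x^k$ then has error

$$B_{jk}=5\|u_j-u_k\|^2+B'_{jk},\qquad B'_{jk}=R\langle\zeta_k,c_k-c_j\rangle,$$

at $x^j$. In case (a),

$$B'_{jk}=\frac{A\varepsilon}2\big[\psi(\theta_j-\theta_k)+\psi(\theta_j-\theta_{k+1})-\psi(\theta_{k+1}-\theta_k)\big].$$

Since $\theta_j\notin(\theta_k,\theta_{k+1})$, the larger of the first two terms is at least the third. Also $B'_{k+1,k}=0$. In case (b), $B'_{jk}=A\varepsilon\psi(\theta_j-\theta_k)$ and $B'_{k+1,k}\le AT^{-5}$. In both cases, therefore,

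$$B'_{jk}\ge\frac A6\varepsilon\delta_{jk}^2,\qquad B'_{k+1,k}\le\frac AK. \tag{5.4}$$

*Step 2: construction of $g_s$.* In case (b), take

$$g_s(u,w,z)=5\|u\|^2+\frac A{2T}(\|w\|^2-R^2).$$

This matches the data because $R=1/T$.

In case (a) with $\nu=0$, take the maximum of the prescribed linearizations. Their slopes are bounded, and $B_{jk}>0$ for $j\ne k$. So this function satisfies (H$_0$) and has the prescribed values and gradients.

In case (a) with $\nu>0$, put $q=1+1/\nu\ge2$, so that $3q\omega_\nu=1$. For $j\ne k$,

$$\|s_j-s_k\|\le C\big(\|u_j-u_k\|+T^{-3}+T^{-2}\delta_{jk}\big).$$

The vectors $u_k$ are bounded, $T^{-3q}\le1/K\le\|u_j-u_k\|^2$, and $T^{-2q}\le K^{-2/3}\le\varepsilon$. By (5.4), there is $\sigma>0$, depending only on $\nu$, such that

$$B_{jk}\ge\sigma\|s_j-s_k\|^q\qquad(0\le j,k\le K). \tag{5.5}$$

This is a known type of convex extension condition [4]; we give the short construction. Work in the first two blocks only, and define

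$$\Phi(s)=\max_j\big\{\langle s,x^j\rangle-5\|u_j\|^2+\sigma\|s-s_j\|^q\big\},\qquad g_s=\Phi^*.$$

The function $g_s$ is finite because $\Phi$ is supercoercive. We have $\Phi(s)\ge\langle s,x^k\rangle-5\|u_k\|^2$, with equality at $s=s_k$ by (5.5). Hence $g_s(x^k)=5\|u_k\|^2$ and $s_k\in\partial g_s(x^k)$.

Clarkson's inequality, applied to each term of the maximum, gives

$$\Phi\Big(\frac{s+s'}2\Big)\le\frac{\Phi(s)+\Phi(s')}2-\sigma2^{-q}\|s-s'\|^q.$$

Let $s\in\partial g_s(x)$ and $s'\in\partial g_s(x')$. The subgradient inequalities for $\Phi$ at $s$ and $s'$, evaluated at their midpoint, imply

$$\langle x-x',s-s'\rangle\ge\sigma2^{2-q}\|s-s'\|^q.$$

Thus (H$_\nu$) holds with $M=(2^{q-2}/\sigma)^\nu$. Extend $g_s$ to be independent of $z$.

*Step 3: construction of $g_n$.* Put $G_j=\Psi_j+g_s(x^j)$ and $y^k=x^k+\beta_k(x^k-x^{k-1})$. Define

$$\ell_k(x)=G_{k+1}+\langle s_k+y^k-x^{k+1},x-x^{k+1}\rangle\qquad(0\le k<K).$$

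Let $g_n=\max_k\ell_k$ on the closed ball of radius $\sqrt{20\Lambda+2}+2$ about the origin, and let $g_n=\infty$ outside it. Substitution gives

$$G_j-\ell_k(x^j)=U_{jk}+B'_{jk}-B'_{k+1,k}+2R\langle F_k,c_j-c_{k+1}\rangle.$$

For $j\ne k+1$ we have $W_{jk}\ge1/K$. So Lemma 5.2, (5.2) and (5.4) yield

$$G_j-\ell_k(x^j)\ge(\Lambda-A-2C_1)W_{jk}+\Big(\frac A6-2C_1\Big)\varepsilon\delta_{jk}^2=C_1^2\varepsilon\delta_{jk}^2. \tag{5.6}$$

For $j=k+1$, both ends of (5.6) vanish. It follows that $g_n(x^j)=G_j$ for $1\le j\le K$ and that

$$s_k+y^k-x^{k+1}\in\partial g_n(x^{k+1}).$$

This is the optimality condition for (3.1), so EPDCA generates the prescribed points. On the ball, the slopes of $g_s$ and of all $\ell_k$ are bounded in terms of $\nu$. Hence $\Delta$ is bounded as claimed, and $D$ is at most the diameter of the ball.

*Step 4: the gap.* Let $1\le j\le K$. The point $\tilde x^j=x^j+(0,0,h_j)$ lies in the ball. By (5.1) and (5.6), every $k$ satisfies

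$$\begin{aligned}G_j-\ell_k(\tilde x^j)&=G_j-\ell_k(x^j)+\langle F_k,h_j\rangle\\&\ge\varepsilon\big(1-C_1/T-C_1\delta_{jk}+C_1^2\delta_{jk}^2\big)\ge\varepsilon/2.\end{aligned}$$

Thus $g_n(\tilde x^j)\le g_n(x^j)-\varepsilon/2$. Since $g_s$ does not depend on $z$, inequality (2.1) gives $\operatorname{gap}(x^j)\ge\varepsilon/2$. □

*Proof of Theorem 5.1* (i) Write $r=r(\omega,\nu)\in[1/2,7/12]$. Take $T=T_0K^{\omega_\nu}$ and $\varepsilon=2c_*K^{-r}$. For small $c_*$ and large $K$, we have $K^{-2/3}\le\varepsilon\le T^{-3}$.

Suppose that $\omega\le\omega_\nu$. Induction gives $\tau_k\le\max\{k_0,K^\omega/\kappa_1\}$. Hence $K\max_k\tau_k=O(K^{2r})$, and (I) holds for small $c_*$.

Suppose that $\omega>\omega_\nu$. Since $\sum_{k<K}a_k=\tau_K+\sum_{k<K}(1-\beta_k)\tau_k$, we have

$$\sum_{k<K}(1+Ta_k)\le K+T^2\Big(1+\sum_{k<K}(1-\beta_k)\Big)=O(K^{2r}).$$

Here the last sum is $O(K^{1-\omega})$ if $\omega<1$ and $O(\log K)$ if $\omega=1$. So (II) holds for small $c_*$. In either case, Proposition 5.1(a) applies.

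(ii)–(iii) For (ii), take $T=T_0K^{\omega_\nu}$ and $\varepsilon=T_0^{-3}K^{-(1+\omega_\nu)/2}$. For (iii), take $T=T_0K^{1/5}$ and $\varepsilon=T^{-3}$. In both cases $\varepsilon\le T^{-3}$ and $\varepsilon^2KT\le1$. Thus (I) holds for every choice of the parameters, and we can fix $\lambda_i=1/K$ in advance.

The coordinates of $x^k$ and the number $\Psi_k$ then depend only on $\beta_0,\dots,\beta_{k-1}$. We may therefore generate $\beta_k$ by the given rule as the construction proceeds. For large $K$, Proposition 5.1(a), respectively (b), supplies a problem with exactly these iterates and objective values. On that problem the rule makes the same choices, and $\mathcal G_K\ge\varepsilon/2$. □

**Remark 5.1**

(i) Suppose that a rule sets $\beta_k=0$ at least once in every $N$ consecutive steps, with $N$ fixed. Then $\tau_k\le N$, so (I) allows $\varepsilon$ of order $(NK)^{-1/2}$. Restarting with a bounded period therefore has worst-case order $K^{-1/2}$ under (H$_\nu$), even if adaptive restarts are added.

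(ii) The examples have $f=0$. Adding one coordinate $t$ with $f=t^2/2$, started at $t=0$, makes $L=1$ the least Lipschitz constant of $\nabla f$. The lower bounds are unchanged.

## 6 Conclusion

Measured by the criticality gap, extrapolation improves the worst-case order of the proximal DC algorithm when $g_s$ has a Hölder continuous gradient. The best power in (1.2) is determined by the smoothness of $g_s$. It is $1/6$ for a Lipschitz gradient and $1/5$ for a Lipschitz Hessian, and no extrapolation rule of the kind defined in Sect. 5 has a better order. Truncating the parameters removes this gain. Averaging the subgradients gives the order $K^{-2/3}$ without smoothness of $g_s$.

The lower bounds concern the iterates of EPDCA on problems whose dimension grows with $K$. They do not exclude faster convergence on a fixed problem, so they are consistent with the good performance of $\omega=0.98$ reported in [9]. We leave open the exact order under (H′) for all powers $\omega$, and the worst-case order in fixed dimension.
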